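# Bayesian Bellman Planning: Near-Optimal Regret for Contextual Linear Bandits with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear bandit with memory, the last $M$ actions determine a known matrix that multiplies an unknown reward parameter. Liu and Jia (2026) proved that memory costs only an additive term when the action set is fixed. We determine its cost when action sets are drawn i.i.d. from an unknown distribution, so that rewards and availability must be learned together. The minimax expected regret is
$$\widetilde\Theta\Big(RSM(d+\log N)+\sigma d\sqrt T+\nu\sqrt{T\log N}\Big).$$
Here $T$ is the horizon, $d$ the dimension, $RS$ the reward scale and $\sigma$ the reward noise. The parameter $N$ counts effective memory states, and $\nu$ measures the noise that one action set puts into the optimal Bellman backup. One algorithm attains the bound without knowing $\nu$, and all four terms are necessary. The bound has no cross term between learning rewards and learning availability. With $n$ actions per round, its last term can reach $RSM\sqrt{T\log n}$, so memory is no longer additive in the worst case. The upper bound extends to generalized linear rewards. Our planner comes from a minimax argument and is not computationally efficient.

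## 1. Introduction

Linear bandits with memory (LBM) model decisions whose effects last for several rounds (Clerici et al. 2023, Ann et al. 2026). Liu and Jia (2026) showed that their minimax regret is $\widetilde\Theta(RSdM+\sigma d\sqrt T)$ for $M\ge1$. Their algorithm treats the last $M$ actions as a state and solves a Bellman equation for optimistic rewards. This is possible because every action is always available, which makes the dynamics known and deterministic.

In the motivating applications, availability is random. A cache can store only what has been requested, and a recommender chooses among the candidates retrieved for the current visit. Without memory this costs almost nothing (Hanna et al. 2023). With memory, the value of an action depends on which actions will be offered next, so the learner must learn their distribution. This raises three difficulties.

First, the distribution cannot be estimated as a whole. There may be so many possible action sets that none appears twice.

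Second, the two learning problems share data. The optimistic reward changes $\widetilde O(d)$ times and depends on the same action sets that are used for planning. Taking fresh samples after each change multiplies the planning error by $\sqrt d$. A union bound over reward functions adds at least $d$ to $\log N$. Either route brings back a term of order $\sqrt{dMT}$, the kind that Liu and Jia removed.

Third, the values of an optimistic reward can fluctuate widely even when the true values do not. The question is therefore:

> *What does memory cost when neither the rewards nor the law of the action sets is known?*

The contributions are as follows.

- **A planner for adaptively revised rewards (Section 3).** Lemma 2 bounds its regret by the estimation error along its own trajectory, a cost of $\widetilde O(RSM)$ per revision, and one charge for learning the action-set law. That charge does not depend on the number or complexity of the revisions. It scales with the noise of the true problem.
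- **The minimax regret (Section 4).** Theorem 1 gives the four-term upper bound, and Theorem 2 matches every term. For given $\nu$ and $N$, the memory length is additive. For a given number of actions per round, it can multiply $\sqrt T$.
- **Generalized linear rewards (Section 5).** The planner does not use linearity, so the upper bound carries over.

**Table 1.** Regret bounds for $M\ge1$. The first two rows show only the term coupling $M$ and $T$, as reported by Liu and Jia (2026).

| Work | Action sets | Regret |
|---|---|---|
| Clerici et al. (2023) | fixed | $\widetilde O(R(S+\sigma)\sqrt{dM}\,T^{3/4})$ |
| Ann et al. (2026) | fixed | $\widetilde O(RS\sqrt{dMT})$ |
| Liu and Jia (2026) | fixed | $\widetilde\Theta(RSdM+\sigma d\sqrt T)$ |
| **Theorems 1 and 2** | i.i.d., unknown law | $\widetilde\Theta(RSM(d+\log N)+\sigma d\sqrt T+\nu\sqrt{T\log N})$ |

## 2. Problem Setup

Let $\mathcal A$ be a finite subset of the unit ball of $\mathbb R^d$, of any size. Let $\mathcal X$ be a known family of nonempty subsets of $\mathcal A$, called *menus*, that covers $\mathcal A$. Fix $M\ge1$ and $T\ge2$. The memory state is $s_t=(a_{t-M},\dots,a_{t-1})$, with $s_1$ given, and $s_{t+1}=f(s_t,a_t)$ denotes the shift.

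In round $t$, a menu $X_t$ is drawn from an unknown law $P$ on $\mathcal X$, independently of the past. The learner sees $X_t$, chooses $a_t\in X_t$, and observes
$$y_t=r(s_t,a_t)+\varepsilon_t,\qquad r(s,a)=\langle\phi(s,a),\theta^\star\rangle,\qquad \phi(s,a)=A(s)^\top a .$$
The map $A$ is known and arbitrary, subject to $\|A(s)\|_{\rm op}\le R$. The parameter is unknown, with $\|\theta^\star\|_2\le S$. Given the interaction so far, $\varepsilon_t$ is centered and $\sigma$-sub-Gaussian, with $\sigma>0$. Mean rewards lie in an interval of length $\Delta=2RS$.

Let $\mathrm{OPT}_T$ be the largest expected total reward of a policy that knows $(P,\theta^\star)$ but not the future menus. The regret is
$$\mathrm{Reg}_T=\mathrm{OPT}_T-\mathbb E\sum_{t=1}^T r(s_t,a_t).$$

**Effective states.** Two memory states are *equivalent* if every action sequence, including the empty one, leads from both to the same matrix $A(\cdot)$. Rewards and transitions respect this relation, so we identify equivalent states. Let $N\ge2$ be such that every product $X_1\times\dots\times X_M$ of menus contains at most $N$ inequivalent states.

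**Menu noise.** Let $(g,h)$ solve the average-reward Bellman equation
$$g+h(s)=\mathbb E_{X\sim P}\,q(s,X),\qquad q(s,X)=\max_{a\in X}\{r(s,a)+h(f(s,a))\}.\tag{1}$$
A solution exists by Lemma 1, and any solution may be used. Define
$$\nu^2=\min\Big\{\max_s\operatorname{Var}_{X\sim P}\,q(s,X),\ M\Delta^2\Big\}.\tag{2}$$

The notation $\widetilde O$ hides powers of $\log T$ and $\log(1+RS/\sigma)$. It never hides $\log N$ or $\log n$.

**Remark 1 (The two parameters).** If menus have at most $n$ actions, one can take $N=n^M$, however large $\mathcal A$ is. Structured maps allow much smaller values. The map in Liu and Jia's lower bound pays only after $M$ repetitions of a coordinate vector, and it admits $N=dM+1$. A fixed menu has $\nu=0$. So do some random menus, as the proof of Theorem 2 shows.

## 3. Bayesian Bellman Algorithm Design

The algorithm consists of an estimator, which sees rewards, and a planner, which sees menus and the estimator's announcements.

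**Estimation with rare updates.** This part is that of Abbasi-Yadkori et al. (2011) and Liu and Jia (2026). Put
$$\lambda=\frac{d\sigma^2}{S^2},\qquad\Gamma=d\log\Big(1+\frac{TR^2}{\lambda d}\Big),\qquad\beta=\sigma\sqrt{\Gamma+2\log T}+\sqrt\lambda S .$$
With $\phi_t=\phi(s_t,a_t)$, let $\Lambda_t=\lambda I+\sum_{i\le t}\phi_i\phi_i^\top$ and $\hat\theta_t=\Lambda_t^{-1}\sum_{i\le t}y_i\phi_i$. An episode that begins in round $\tau$ uses
$$\hat u(s,a)=\operatorname{clip}_{[-RS,RS]}\Big(\langle\phi(s,a),\hat\theta_{\tau-1}\rangle+\beta\|\phi(s,a)\|_{\Lambda_{\tau-1}^{-1}}\Big).\tag{3}$$
It ends after the first round $t$ with $\det\Lambda_t\ge2\det\Lambda_{\tau-1}$. There are at most $1+2\Gamma$ episodes.

**The planner's problem.** Rescale rewards to $[0,1]$. An *announcement* is made at the start of an episode, before the menu is drawn. It consists of a function $u(s,a)$ with values in $\{0,1/T,\dots,1\}$ and a rule that decides from the episode's actions when the episode ends.

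Given $K$, an *environment* $E$ consists of:

- a menu law $P$;
- a reward $r$ with values in $[0,1]$, together with a solution of (1);
- a randomized rule that produces announcements from the past interaction.

The rule may use $P$, $r$ and private memory in any way. We require only that $u\ge r$ pointwise and that there are at most $K$ episodes. We write $u_t$ for the function in force in round $t$.

**Action selection.** For a finitely supported belief $\mu$ on environments, let $p_\mu(X)=\sum_E\mu(E)P_E(X)$. Let $\mu^x$ be the Bayes update of $\mu$ after a menu sequence $x$. Define $J_0=0$ and
$$Q_m(s,X;u,\mu)=\max_{a\in X}\big\{u(s,a)+J_{m-1}(f(s,a);u,\mu^X)\big\},\qquad J_m(s;u,\mu)=\sum_Xp_\mu(X)Q_m(s,X;u,\mu).\tag{4}$$

Given a prior, let $\mu_t$ be the posterior based on all menus, actions and announcements that precede $X_t$. The *Bayesian Bellman planner* plays a maximizer in $Q_{T-t+1}(s_t,X_t;u_t,\mu_t)$. It thus plans as if the current announcement were final. Ties and histories of probability zero are resolved by a fixed rule.

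**Algorithm 1 (Rare-switch LinUCB with Bayesian Bellman planning).**

1. Draw a prior from the distribution $\mathcal Q$ of Lemma 2, with $K=\lfloor1+2\Gamma\rfloor$.
2. At the start of each episode, compute (3), rescale it to $[0,1]$, and round it up to multiples of $1/T$. Announce it together with the determinant rule.
3. In each round, observe $X_t$, play the planner's action, observe $y_t$, and update $\Lambda_t$ and $\hat\theta_t$.

**Remark 2 (Computation).** The distribution $\mathcal Q$ depends only on known quantities, and the guarantees hold for every fixed instance. However, $\mathcal Q$ is obtained from the minimax theorem. The result settles the statistical question and gives no efficient implementation.

## 4. Theoretical Guarantee

### 4.1 Upper Bound of Algorithm 1

The first lemma adapts Liu and Jia's span bound to random menus.

**Lemma 1 (Value span).** *Let rewards lie in $[0,1]$. As functions of $s$, both $J_m$ and $Q_m$ have span at most $M$. Equation (1) has a solution. Every solution satisfies $\operatorname{span}(h)\le M$, $g\in[0,1]$ and $|\mathrm{OPT}_T-Tg|\le M$.*

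The next lemma is the main step. Let
$$\mathrm{Est}_T=\mathbb E\sum_{t=1}^T\big[u_t(s_t,a_t)-r(s_t,a_t)\big],\qquad L=\log\big(N(2T)^5\big).$$

**Lemma 2 (Regret decomposition under an unknown menu law).** *There is a universal constant $C$ with the following property. For every $K$ there is a distribution $\mathcal Q$ on finitely many priors such that, in every environment, the Bayesian Bellman planner with a prior drawn from $\mathcal Q$ satisfies*
$$\mathrm{Reg}_T\le3\,\mathrm{Est}_T+C\log T\,\Big(M(K+L)+\nu\sqrt{TL}\Big).$$
*Here $\nu$ is given by (2) for the environment's true reward, with $\Delta=1$.*

The proof runs an optimal reference trajectory alongside the planner. The reference can pull ahead only if its state predicts the next menu better than the planner's posterior does. Its state and relative value carry at most $L$ nats.

We reset the reference at random times, so that the adaptive timing of announcements cannot repeatedly favor it. Its predictive advantage over the whole horizon then sums to $O(L\log T)$, whatever the announcements reveal. A quadratic potential converts this advantage into regret.

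**Theorem 1 (Upper bound).** *On every instance, Algorithm 1 satisfies*
$$\mathrm{Reg}_T=\widetilde O\Big(RSM(d+\log N)+\sigma d\sqrt T+\nu\sqrt{T\log N}\Big).$$

Each unknown contributes a memory term and a noise term. Learning $\theta^\star$ costs $RSMd+\sigma d\sqrt T$, as with a fixed action set. Learning $P$ costs $RSM\log N+\nu\sqrt{T\log N}$. Neither cost depends on the number of possible menus.

**Corollary 1.**

*(i) If menus have at most $n\ge2$ actions, then $\mathrm{Reg}_T=\widetilde O(RSdM+\sigma d\sqrt T+RSM\sqrt{T\log n})$.*

*(ii) Suppose $\|A(s)-A(s')\|_{\rm op}\le\alpha R/M$ whenever $s$ and $s'$ differ in one position. Then $\nu\le(1+\alpha/2)RS$ for every $P$ and $\theta^\star$.*

**Remark 3.** Part (ii) applies with $\alpha=1$ to the additive map $\frac R{M+1}(I+\sum_{j=1}^M a_{t-j}a_{t-j}^\top)$. For this map, the last term of Theorem 1 is smaller than the worst case by a factor of order $\sqrt M$.

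On a fixed menu, Theorem 1 exceeds Liu and Jia's bound by $RSM\log N$. Theorem 2 shows that this term is unavoidable among instances with $\nu=0$.

### 4.2 Lower Bound

**Theorem 2 (Lower bound).** *Let $d,M\ge2$, and let the noise be $\mathcal N(0,\sigma^2)$.*

*(i) Suppose $N\ge(dM+1)^2$, $0\le\nu\le2RS\sqrt M$ and $T\ge\max\{dM,\,10M\log_2N,\,\sigma^2d^2/(RS)^2\}$. There are actions, menus and a memory map with effective-state parameter $N$ such that every algorithm has, on some instance with menu noise at most $\nu$,*
$$\mathrm{Reg}_T=\Omega\Big(RSM(d+\log N)+\sigma d\sqrt T+\nu\sqrt{T\log N}\Big).$$

*(ii) Suppose $n\ge2$ and $T\ge10M^2\log_2n$. There are menus of size $n$ and a memory map such that every algorithm has regret $\Omega(RSM\sqrt{T\log n})$ for some $P$, even if $\theta^\star$ is known.*

For the two terms with $\log N$, informative menus arrive about once every $M$ rounds. Being in the wrong state when one arrives costs order $M$ rounds of reward. The right state is described by order $\log N$ unknown bits.

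If these bits are revealed exactly, a constant fraction of them cause one mistake each. If they are revealed with noise, the learner faces a testing problem with only $T/M$ useful samples.

## 5. Extension to Generalized Linear Bandits with Memory

Take the generalized linear rewards of Liu and Jia (2026, Section 5), with menus as above. In their notation, $v$ is the dispersion, $1/\kappa$ is the least slope of the link, and $\rho$ bounds the relative variation of that slope. Let $\Delta$ be the range of the mean reward, and let $\sigma^2$ be $v$ times the largest slope.

Their estimator fixes its optimistic reward and stopping rule at the start of each episode, and it uses $\widetilde O(d)$ episodes. With probability at least $1-1/T$, all its estimates are optimistic and their cumulative error along the learner's trajectory is
$$\widetilde O\big(d\Delta+\sigma d\sqrt T+d^2\kappa v\rho^2\Delta\big).$$
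These facts are established in their Lemmas 3–5 and the proof of their Theorem 3. The arguments do not use the rule that selects actions. In this section, $\widetilde O$ also hides logarithms of the link parameters.

**Theorem 3.** *With this estimator in place of (3), Algorithm 1 satisfies*
$$\mathrm{Reg}_T=\widetilde O\Big(\Delta M(d+\log N)+\sigma d\sqrt T+\nu\sqrt{T\log N}+d^2\kappa v\rho^2\Delta\Big).$$

The last term is inherited from their estimator. We make no claim that it is optimal.

## 6. Conclusion

The minimax regret of contextual LBM is the sum of the costs of learning the reward and learning the menu law. Memory affects the $\sqrt T$ rate only through the menu noise and the number of effective states. The main open problem is to attain this rate with an efficient planner for structured maps. High-probability bounds and dependent menus also remain open.

## Appendix A. Related Works

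**Linear bandits with memory.** Liu and Jia (2026) is the closest work. We use their model, estimator, span argument and $\Omega(RSdM)$ construction. Clerici et al. (2023) remark that their block analysis allows changing action sets, but a block can be chosen in advance only if its action sets are known in advance. Hosseini et al. (2026) apply rare switching under sliding-window constraints.

**Exogenous inputs.** Our model is a Markov decision process with observed exogenous inputs. With known rewards, Wan et al. (2024) obtain tight episodic regret in terms of an effective dimension of the input law. The bounds of Maran et al. (2026) are polynomial in the number of exogenous states. Those of Dann et al. (2020) have a lower-order term proportional to the transition support. All three quantities can be exponentially large here.

Pla et al. (2026) give minimax PAC bounds with exogenous contexts, and Lee et al. (2025) study average-reward planning with a generative model. The present paper treats one continuing trajectory on which the reward is also learned from bandit feedback.

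**Techniques.** Several ingredients come from earlier work:

- passing from Bayesian to minimax regret, as in Bubeck et al. (2015);
- telescoping information gains (Russo and Van Roy 2016);
- bounding betting gains by side information (Kelly 1956, Barron and Cover 1988);
- charging an informed policy with value-function increments (Brown et al. 2010);
- restart weights of order $1/t$ (Hazan and Seshadhri 2009);
- total-variance bounds (Azar et al. 2013), and variance parameters like (2) (Maillard et al. 2014, Zanette and Brunskill 2019).

The new steps are the information bound under arbitrary adaptive announcements (Lemma 4) and the potential in the proof of Lemma 2, which involves only the noise of the true problem.

## Appendix B. Detailed Proofs

### Proof of Lemma 1

Menus do not depend on the state, so a policy started at $s$ can be imitated from $s'$. The two runs reach the same state after $M$ rounds. Hence optimal values from $s$ and $s'$ differ by at most $M$ under any menu process. This holds with discounting, and with a terminal reward collected after at least $M$ rounds. It proves the claims about $J_m$ and $Q_m$.

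Let $J^\gamma$ be the optimal $\gamma$-discounted value under $(P,r)$. Both $(1-\gamma)\min J^\gamma$ and $J^\gamma-\min J^\gamma$ are bounded. Any limit point as $\gamma\uparrow1$ solves (1). For any solution, $h(s)+Mg$ is the optimal $M$-round value with terminal reward $h$. So $\operatorname{span}(h)\le M$.

From now on, shift $h$ into $[0,M]$ and put $\zeta_t(s)=q(s,X_t)-g-h(s)$. This has conditional mean zero given the past. Since $q\in[0,M+1]$, we have $|\zeta_t(s)|\le2M$. Every trajectory satisfies
$$r(s_t,a_t)+h(s_{t+1})=g+h(s_t)+\zeta_t(s_t)-\delta_t,\qquad\delta_t\ge0,\tag{5}$$
with $\delta_t=0$ when $a_t$ attains the maximum in (1).

Summing and taking expectations gives $|\mathrm{OPT}_T-Tg|\le M$ for every $T$, and hence $g\in[0,1]$. It also gives, for every policy,
$$\mathbb E\sum_t\delta_t\le\mathrm{Reg}_T+2M.\tag{6}$$
∎

### Proof of Lemma 2

Assume $M\le T$, since otherwise the bound is trivial. Write $\mathrm{Reg}(E)$ and $\mathrm{Est}(E)$ for the two expectations in environment $E$. Both are nonnegative.

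**Step 1: reduction to a prior.** It suffices to prove the inequality on average over an arbitrary finitely supported prior, for the planner that uses that prior.

Indeed, there are finitely many observable histories, so only finitely many distinct Bayesian Bellman planners. Consider the game whose payoff is the left side of the inequality minus the right side. For any finite set of environments, the averaged inequality and von Neumann's theorem give a mixture of planners with nonpositive payoff on that set.

The mixtures that work for one environment form a closed subset of a simplex. These subsets have the finite intersection property, so one mixture works for all environments.

Fix a prior and draw $E$ from it. Let $\mathcal F_t$ be the planner's observations just before $X_t$, and let $p_t=p_{\mu_t}$ be the law of $X_t$ given $\mathcal F_t$. Abbreviate
$$V_t(s)=J_{T-t+1}(s;u_t,\mu_t),\qquad U_t(s,X)=Q_{T-t+1}(s,X;u_t,\mu_t),\qquad V_t^+(s)=J_{T-t}(s;u_t,\mu_t^{X_t}).$$
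Within an episode, the only new observations are menus. Thus $\mu_{t+1}=\mu_t^{X_t}$ and $V_t^+=V_{t+1}$ whenever rounds $t$ and $t+1$ lie in the same episode.

**Step 2: the reference trajectory.** Let $\tau(t)$ be the first round of the episode containing $t$. At the start of round $t$, reset the reference state $z_t$ to $s_1$ with probability $1/(t-\tau(t)+1)$. The resets use independent uniform variables that do not affect the real interaction. In particular, every episode begins with a reset.

The reference plays a maximizer $a_t^\star$ in $q(z_t,X_t)$, with a fixed tie rule, and moves to $z_t^+=f(z_t,a_t^\star)$. Let $I_t$ be the latest reset time up to $t$, and let $n_{\rm r}$ be the total number of resets. Then
$$\mathbb E[n_{\rm r}\mid E]\le K(1+\log T).\tag{7}$$

Let $\tilde g$ and $\tilde h$ be $g$ and $h$ rounded down to multiples of $1/T$. Define
$$\omega=180M+\big\lceil\nu\sqrt{T/L}\big\rceil,\qquad Z_t=\big(z_t,\tilde h(z_t),\tilde g,\omega\big),\qquad \mathcal G_t=\sigma(\mathcal F_t,I_t,Z_t).$$
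The predictive advantage of the reference is
$$\iota_t=\mathrm{KL}\big(\mathbb P(X_t\in\cdot\mid\mathcal G_t)\,\big\|\,p_t\big).$$

**Step 3: a betting inequality.** Put
$$\xi_t(X)=\big[U_t(z_t,X)-U_t(s_t,X)\big]-\big[V_t(z_t)-V_t(s_t)\big],\qquad\xi_t=\xi_t(X_t).$$
By Lemma 1, $|\xi_t(X)|\le2M$. By (4), $\sum_Xp_t(X)\xi_t(X)=0$.

Let $\eta$ be $\mathcal G_t$-measurable with $|\eta|\le1/(4M)$. Then $p_t(X)(1+\eta\xi_t(X))$ is a probability vector. Nonnegativity of relative entropy and the inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ give
$$\mathbb E[\eta\xi_t-\eta^2\xi_t^2\mid\mathcal G_t]\le\mathbb E[\log(1+\eta\xi_t)\mid\mathcal G_t]\le\iota_t.\tag{8}$$

**Step 4: the potential.** Pass the planner's optimistic rewards through a bounded buffer. Set $B_1=0$ and
$$B_{t+1}=\operatorname{clip}_{[-2M,2M]}\big(B_t+u_t(s_t,a_t)-\tilde g\big),\qquad o_t=B_t+u_t(s_t,a_t)-\tilde g-B_{t+1}.$$
The overflow satisfies $|o_t|\le1$. Telescoping and Lemma 1 give
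$$\mathbb E\Big[\sum_to_t\,\Big|\,E\Big]\le\mathrm{Est}(E)-\mathrm{Reg}(E)+4M.\tag{9}$$

Define
$$D_t=V_t(z_t)-V_t(s_t)-\tilde h(z_t)-B_t,\qquad D_t^+=V_t^+(z_t^+)-V_t^+(s_{t+1})-\tilde h(z_t^+)-B_{t+1}.$$
Both lie in $[-4M,3M]$. The variable $D_t$ is $\mathcal G_t$-measurable, because $B_t$ is determined by $\mathcal F_t$ and $\tilde g$. For $t<T$, we have $D_t^+=D_{t+1}$ unless round $t+1$ has a reset.

The planner attains the maximum in $U_t(s_t,X_t)$, and $u_t\ge r$. Therefore
$$U_t(z_t,X_t)-U_t(s_t,X_t)\ge r(z_t,a_t^\star)-u_t(s_t,a_t)+V_t^+(z_t^+)-V_t^+(s_{t+1}).$$
Write $\zeta_t^\star=\zeta_t(z_t)$. By (5) and the definition of $o_t$,
$$r(z_t,a_t^\star)=g+h(z_t)-h(z_t^+)+\zeta_t^\star,\qquad u_t(s_t,a_t)=\tilde g+B_{t+1}-B_t+o_t.$$
Substituting, and using $\tilde g\le g$ and $0\le h-\tilde h\le1/T$, yields
$$D_t^+\le D_t+\xi_t-\zeta_t^\star+o_t+1/T.\tag{10}$$

Let $\Phi(y)=y-y^2/\omega$. All arguments below lie in $[-10M,10M]$. On this interval $|\Phi'-1|\le20M/\omega$, so $0\le\Phi'\le2$. By (10),
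$$\Phi(D_t^+)\le\Phi(D_t+\xi_t-\zeta_t^\star)+o_t+\frac{20M}{\omega}|o_t|+\frac2T .$$
Since $(\xi-\zeta)^2\ge\xi^2/2-\zeta^2$,
$$\Phi(D_t+\xi_t-\zeta_t^\star)\le\Phi(D_t)+\Big[\Phi'(D_t)\xi_t-\frac{\xi_t^2}{2\omega}\Big]-\Phi'(D_t)\zeta_t^\star+\frac{(\zeta_t^\star)^2}{\omega}.$$

Apply (8) with $\eta=\Phi'(D_t)/(8\omega)$. Because $8\omega\eta^2\le1/(2\omega)$, the bracket has conditional mean at most $8\omega\iota_t$ given $\mathcal G_t$. The term $\Phi'(D_t)\zeta_t^\star$ has mean zero, as one sees by conditioning on $E$ and everything before $X_t$.

Now sum over $t$. On each stretch between resets, the terms $\Phi(D_t)-\Phi(D_t^+)$ telescope to at most $14M$. Hence
$$0\le\mathbb E\Big[14Mn_{\rm r}+2+\sum_to_t+\frac{20M}\omega\sum_t|o_t|+\frac1\omega\sum_t(\zeta_t^\star)^2+8\omega\sum_t\iota_t\Big].\tag{11}$$

**Step 5: collecting terms.** The weight $\omega$ is a function of $E$ and is at least $180M$. Lemmas 3 and 5 give
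$$\frac1\omega\mathbb E\Big[\sum_t(\zeta_t^\star)^2\,\Big|\,E\Big]\le\frac{3\nu^2T}\omega+M\,\mathbb E[n_{\rm r}\mid E],$$
$$\frac{20M}\omega\mathbb E\Big[\sum_t|o_t|\,\Big|\,E\Big]\le\frac{30\nu^2T}\omega+2M+\frac{\mathrm{Est}(E)+\mathrm{Reg}(E)}2 .$$
Insert these bounds, (7), (9) and Lemma 4 into (11):
$$\frac12\mathbb E\,\mathrm{Reg}(E)\le\mathbb E\Big[\frac32\mathrm{Est}(E)+8M+\frac{33\nu^2T}\omega+(15MK+8\omega L)(1+\log T)\Big].$$
Finally, $\nu^2T/\omega\le\nu\sqrt{TL}$ and $\omega L\le181ML+\nu\sqrt{TL}$. This is the averaged inequality required in Step 1. ∎

### Proofs of Theorems 1 and 3

The following facts hold however the actions are selected (Abbasi-Yadkori et al. 2011, Theorem 2 and Lemmas 10–12):

- With probability at least $1-1/T$, $\|\hat\theta_t-\theta^\star\|_{\Lambda_t}\le\beta$ for all $t\le T$.
- We have $\log(\det\Lambda_T/\det\Lambda_0)\le\Gamma$ and $\sum_t\min\{1,\|\phi_t\|^2_{\Lambda_{t-1}^{-1}}\}\le2\Gamma$.
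- Within an episode starting at $\tau$, $\Lambda_{t-1}\preceq2\Lambda_{\tau-1}$.

On the confidence event, every $\hat u$ is at least $r$. Its error in round $t$ is at most $2\min\{RS,\sqrt2\beta\|\phi_t\|_{\Lambda_{t-1}^{-1}}\}$. At most $2\Gamma$ rounds have $\|\phi_t\|_{\Lambda_{t-1}^{-1}}>1$. Cauchy–Schwarz on the other rounds bounds the cumulative error by
$$\mathcal E=4RS\Gamma+4\beta\sqrt{T\Gamma}=\widetilde O(RSd+\sigma d\sqrt T).$$

Consider the announcement rule that generates the rewards privately, runs the estimator, and announces the rescaled and rounded version of $\max\{\hat u,r\}$. It defines a valid environment. In that environment $\mathrm{Est}_T\le\mathcal E/\Delta+2$, where the last term covers rounding and failure of the confidence event.

Couple this run with the real run until their announcements first differ. On the confidence event they never differ. Their normalized regrets therefore differ by at most $1$. Applying Lemma 2 and undoing the scaling gives
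$$\mathrm{Reg}_T\le3\mathcal E+7\Delta+C\log T\,\big(\Delta M(K+L)+\nu\sqrt{TL}\big).\tag{12}$$
Since $K\le1+2\Gamma$ and $L=\widetilde O(\log N)$, Theorem 1 follows.

The derivation of (12) used only the episode count, the announced stopping rule, optimism and the bound $\mathcal E$. Substituting the facts quoted in Section 5 proves Theorem 3. ∎

### Proof of Corollary 1

For (i), use $\log N=M\log n$ and $\nu\le2RS\sqrt M$. Regret never exceeds $2RST$, and $\min\{T,M^2\log n\}\le M\sqrt{T\log n}$. This absorbs the term $RSM\log N$.

For (ii), run the same actions from $f(s,a)$ and $f(s,a')$. The states differ in at most one position for $M$ rounds and then coincide. The imitation argument of Lemma 1 gives $|h(f(s,a))-h(f(s,a'))|\le\alpha RS$. So $q(s,\cdot)$ has range at most $(2+\alpha)RS$, and its standard deviation is at most half of that. ∎

### Proof of Theorem 2

We give one construction per term. Part (i) follows by choosing the construction with the largest bound. Put $\ell=\lfloor\log_2(N/(M+1))\rfloor$. The assumption on $N$ gives $\frac14\log_2N\le\ell\le\log_2N$.

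**The term $\sigma d\sqrt T$.** Take $A\equiv RI$ and the fixed menu $\{\pm d^{-1/2}\}^d$. Theorem 24.1 of Lattimore and Szepesvári (2020) gives regret at least $e^{-2}d\sqrt T/8$ for actions $[-1,1]^d$, parameters $\{\pm T^{-1/2}\}^d$ and unit Gaussian noise. Restricting the learner to the vertices preserves this bound. Rescaling gives $\Omega(\sigma d\sqrt T)$ with $\|\theta^\star\|_2=\sigma d/(R\sqrt T)\le S$.

**The term $RSdM$.** This is Liu and Jia's construction on the fixed menu $\{0,e_1,\dots,e_d\}$, started from the all-zero memory. Let $A(s)=Re_ie_i^\top$ if $s=(e_i,\dots,e_i)$, and let $A(s)=0$ otherwise. There are at most $dM+1$ inequivalent states.

Under $\theta^\star=Se_i$, the run agrees with the run under $\theta^\star=0$ until it first reaches $(e_i,\dots,e_i)$. In the latter run, the $k$th of these $d$ states to be visited is reached no earlier than round $kM+1$. The optimum reaches its state in round $M+1$. Averaging over $i$ gives regret at least $RS(d-1)M/2$.

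In the remaining constructions, actions are distinct vectors with first coordinate $1/\sqrt2$, and $\theta^\star=Se_1$ is known. Taking $A(s)$ to be a multiple of $e_1e_1^\top$ realizes any reward $r(s)$ with $|r|\le RS/\sqrt2$. Reward observations then carry no information beyond the menus.

**The term $RSM\log N$, with $\nu=0$.** Assume $\ell\ge32$, since otherwise the previous bound suffices. Index actions by $w\in\{\pm1\}^\ell$. In units of $RS/\sqrt2$, the reward is $1$ if all entries of $s$ are equal and $0$ otherwise. A state's class is determined by its last action and the length of its trailing run. So there are at most $M2^\ell\le N$ classes.

Draw $w^\star$ uniformly. With probability $1-1/M$ the menu contains every action. Otherwise it is *restricted* to $\{w:w_j=w^\star_j\}$, where $j$ is uniform on $[\ell]$. The action $w^\star$ is always available, so $\mathrm{OPT}_T\ge T-M$.

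Let $g=1$, and let $-h(s)$ be the number of zero rewards incurred by playing $w^\star$ forever from $s$. For $w\ne w^\star$,
$$h(f(s,w^\star))\ge-(M-1)\ge h(f(s,w)).$$
Thus $q(s,X)=r(s)+h(f(s,w^\star))=g+h(s)$ for every menu in the support. So (1) holds and $\nu=0$.

Fix $t$ with $M\le t\le M+M\ell/2$, and consider three successive events.

1. One of the rounds $t-M+1,\dots,t-1$ is restricted. This has probability $1-(1-1/M)^{M-1}\ge1/2$. Let $i$ be the first such round.
2. The coordinate $j$ of round $i$ has not appeared before. The expected number of earlier restricted rounds is $(t-M)/M\le\ell/2$, so this has conditional probability at least $1/2$.
3. The action $a_{i-1}$ is unavailable in round $i$. This has conditional probability $1/2$, because $w_j^\star$ is independent of the past.

Together they force $a_i\ne a_{i-1}$, and hence $r(s_t)=0$. Summing over $t$, the regret is at least $M\ell/16-M\ge M\ell/32$ units.

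**The term $\nu\sqrt{T\log N}$, and part (ii).** Let $H=\lfloor M/2\rfloor$ and $1\le m\le H$. Let $\mathsf w:[n]^m\to\{\pm1\}^\ell$ be a surjection that is invariant under cyclic shifts. We choose $m$, $n$ and $\ell$ at the end.

An action consists of a symbol in $[n]$ and a tag. A tag is either blank or a pair $(j,b)\in[\ell]\times\{\pm1\}$. Each menu contains the $n$ actions with one given tag, and the initial memory has blank tags. A tag is nonblank with probability $p=1/(2H)$. In that case $j$ is uniform, and $b=w_j^\star$ with probability $(1+\epsilon)/2$, where $\epsilon=\frac12\sqrt{H\ell/T}\le\frac12$.

Let $W_i$ be the value of $\mathsf w$ on the symbols of rounds $i-m,\dots,i-1$. Suppose the latest nonblank tag in rounds $t-H,\dots,t-1$ is $(j,b)$ and occurs in round $i$. Then the reward in round $t$ is $c\,b\,W_{i,j}$, where $0\le c\le RS/\sqrt2$. If there is no such tag, the reward is zero. This is a function of $s_t$, because $H+m\le M$.

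Let $\lambda_i=\sum_{k=1}^{\min\{H,T-i\}}(1-p)^{k-1}$ be the expected number of rounds governed by a nonblank tag in round $i$. Then $p\lambda_i\le1/2$, and $p\lambda_i\ge1/4$ for $i\le T-H$. The vector $W_i$ is fixed before tag $i$ is drawn, and the number of governed rounds depends only on later tags. So every policy has expected reward
$$c\epsilon\sum_ip\lambda_i\,\mathbb E\langle W_i,w^\star\rangle/\ell .$$
A policy that knows $w^\star$ repeats a word in $\mathsf w^{-1}(w^\star)$ and achieves $W_i=w^\star$ for all $i>m$.

Flipping one coordinate of $w^\star$ changes the law of the $T$ tags by relative entropy
$$\frac{Tp\epsilon}\ell\log\frac{1+\epsilon}{1-\epsilon}\le\frac{4Tp\epsilon^2}\ell=\frac12 .$$
By Pinsker's inequality, every learner has $\mathbb E[W_{i,j}w_j^\star]\le1/2$ when $w^\star$ is uniform. Since $T\ge20H$, its average regret is at least
$$c\epsilon\Big(\frac{T-2H}8-H\Big)\ge\frac{c\epsilon T}{16}=\frac{c\sqrt{H\ell T}}{32}.\tag{13}$$

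For part (i), take $m=1$, $n=2^\ell$ and $c=\nu/\sqrt{8M}$, with $\ell$ as defined at the start. A state's class is determined by its last symbol and the sign and age of the current payoff. So there are at most $2^\ell(2H+1)\le N$ classes.

By Lemma 1, $q(s,\cdot)$ has range at most $2cM$. The menu is blank with probability $1-p$, so the variance of $q(s,X)$ is at most $p(2cM)^2\le6c^2M\le\nu^2$. Since $H\ge M/3$, (13) is $\Omega(\nu\sqrt{T\log N})$.

For part (ii), take $m=H$ and $c=RS/\sqrt2$. There are at least $\max\{n,n^H/H\}$ words up to cyclic shifts. So $\mathsf w$ exists for some $\ell$ with $\frac15H\log_2n\le\ell\le H\log_2n$. Then (13) is $\Omega(RSM\sqrt{T\log n})$. ∎

## Appendix C. Technical Lemmas

These lemmas use the notation of the proof of Lemma 2.

**Lemma 3 (Total variance).** *Fix $E$. Let $(x_t)$ be a non-anticipating state trajectory driven by the menus, made of $n_{\rm r}$ stretches separated by resets. Then*
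$$\mathbb E\sum_t\zeta_t(x_t)^2\le3\nu^2T+M^2\,\mathbb En_{\rm r}.$$

*Proof.* This is immediate if the minimum in (2) is attained by the variance. Otherwise $\nu^2=M$.

Put $G=M-h$ and $y=G(x_t)-\zeta_t(x_t)=M+g-q(x_t,X_t)$, so that $y\in[-1,M+1]$. By (5), the successor $x_t^+$ satisfies $G(x_t^+)\ge(y-1)_+$. Also $y^2-(y-1)_+^2\le3M$. Since $\zeta_t(x_t)$ has conditional mean zero,
$$\mathbb E\,\zeta_t(x_t)^2=\mathbb E[y^2-G(x_t)^2]\le\mathbb E[G(x_t^+)^2-G(x_t)^2]+3M .$$
On each stretch, the differences of squares telescope to at most $M^2$. ∎

**Lemma 4 (Information under adaptive announcements).**
$$\mathbb E\Big[\omega\sum_{t=1}^T\iota_t\Big]\le L(1+\log T)\,\mathbb E\omega .$$

*Proof.* For a menu sequence $x$, let $z$ be the state that the reference policy of $E$ reaches from $s_1$ on $x$. Put $Z(E,x)=(z,\tilde h(z),\tilde g,\omega)$, so that $Z_t=Z(E,X_{I_t:t-1})$.

For fixed $x$, the state $z$ lies in one product of $M$ menus. If $x$ is shorter than $M$, pad it with menus containing the initial actions. Since $\nu^2\le M\le T$, the map $Z(\cdot,x)$ takes at most $N(T^2+1)(T+1)^2\le N(2T)^4$ values. The ratio of any two values of $\omega$ is at most $2T$.

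For a belief $\mu$ and a sequence $x$ of positive probability, draw $E'\sim\mu^x$ and $X'\sim P_{E'}$. Put $Z'=Z(E',x)$ and
$$\Psi(\mu,x)=\mathbb E\Big[\omega(E')\log\frac{\mathbb P(X'\mid Z')}{\mathbb P(X')}\Big].$$
Because $\omega(E')$ is a coordinate of $Z'$, this is a weighted average of relative entropies. Hence $\Psi\ge0$.

*Averaging over the reset time.* Given $E$ and the real interaction, for $\tau(t)\le i\le t$,
$$\mathbb P(I_t=i)=\frac1{i-\tau(t)+1}\prod_{k=i+1}^t\Big(1-\frac1{k-\tau(t)+1}\Big)=\frac1{t-\tau(t)+1}\le\frac1{t-i+1}.$$
In particular, $I_t$ is independent of $(E,X_t)$ given $\mathcal F_t$. For such $i$, no announcement occurs in rounds $i+1,\dots,t$, so $\mu_t=\mu_i^{X_{i:t-1}}$. Therefore
$$\mathbb E[\omega\iota_t\mid\mathcal F_t,I_t=i]=\Psi(\mu_i,X_{i:t-1}).$$
Since $\Psi\ge0$, we may drop the constraint $i\ge\tau(t)$. With $j=t-i$,
$$\mathbb E\Big[\omega\sum_t\iota_t\Big]\le\sum_{j=0}^{T-1}\frac1{j+1}\sum_{i=1}^{T-j}\mathbb E\,\Psi(\mu_i,X_{i:i+j-1}).\tag{14}$$

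*Telescoping for fixed $j$.* Given $E$, draw $Y=(Y_1,\dots,Y_j)$ i.i.d. from $P_E$, independently of the real interaction. Put $Z=Z(E,Y)$.

Given $(E,\mathcal F_i)$, the sequences $Y$ and $X_{i:i+j-1}$ have the same law. Given $(\mathcal F_i,Y)$, the environment has law $\mu_i^Y$, and $X_i$ is a fresh draw from $P_E$. Bayes' rule therefore gives
$$\mathbb E\,\Psi(\mu_i,X_{i:i+j-1})=\mathbb E\,\Psi(\mu_i,Y)=\mathbb E\Big[\omega\log\frac{\mathbb P(Z\mid\mathcal F_i,X_i,Y)}{\mathbb P(Z\mid\mathcal F_i,Y)}\Big].$$

Replacing $(\mathcal F_i,X_i)$ by $\mathcal F_{i+1}$ in the numerator can only increase this expectation. The difference is an $\omega$-weighted relative entropy between the laws of the next announcement with and without conditioning on $Z$.

The same pair $(Y,Z)$ serves for every $i$, so the sum over $i$ telescopes. It is at most
$$\mathbb E\Big[\omega\log\frac1{\mathbb P(Z\mid\mathcal F_1,Y)}\Big]\le\mathbb E\omega\cdot\log\mathbb E\Big[\frac{\omega}{\mathbb E\omega}\cdot\frac1{\mathbb P(Z\mid\mathcal F_1,Y)}\Big]\le\mathbb E\omega\cdot\log\big(N(2T)^5\big).$$
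The first inequality is Jensen's under the law tilted by $\omega$. The second holds because $\mathbb E[1/\mathbb P(Z\mid\mathcal F_1,Y)]$ is at most the number of values that $Z$ can take given $Y$. Substituting into (14) completes the proof. ∎

**Lemma 5 (Buffer overflow).** *For every $E$,*
$$2M\,\mathbb E\Big[\sum_t|o_t|\,\Big|\,E\Big]\le3\nu^2T+29M^2+9M\big(\mathrm{Est}(E)+\mathrm{Reg}(E)\big).$$

*Proof.* Put $F_t=B_t+h(s_t)\in[-2M,3M]$. By (5),
$$F_{t+1}+o_t=F_t+\zeta_t(s_t)+e_t,\qquad e_t=(u_t-r)(s_t,a_t)-\delta_t+g-\tilde g .$$

If $o_t>0$, then $B_{t+1}=2M$, so $F_{t+1}\ge2M$. If $o_t<0$, then $B_{t+1}=-2M$, so $F_{t+1}\le-M$. In all cases,
$$(F_{t+1}+o_t)^2\ge F_{t+1}^2+2M|o_t| .$$
Also $|F_{t+1}+o_t|\le4M$ and $|F_t+\zeta_t(s_t)|\le5M$, so their squares differ by at most $9M|e_t|$. Hence
$$2M|o_t|\le\big(F_t+\zeta_t(s_t)\big)^2-F_{t+1}^2+9M|e_t| .$$

Take expectations given $E$ and sum over $t$. The cross terms vanish, and the $F_t^2$ terms telescope to at most $M^2$. Lemma 3 with one stretch bounds the $\zeta_t(s_t)^2$ terms by $3\nu^2T+M^2$. By (6), $\mathbb E[\sum_t|e_t|\mid E]\le\mathrm{Est}(E)+\mathrm{Reg}(E)+3M$. Adding these bounds proves the lemma. ∎
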